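# SPARSE SHOCK CAPTURING BY SOFT THRESHOLDING FOR ONE-DIMENSIONAL CONVEX CONSERVATION LAWS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mackey, Schaeffer, and Osher [1] observed that soft thresholding at each time step adds an $\ell^1$ subgradient to a PDE. We study what this term does to shocks, for periodic scalar conservation laws in one dimension with uniformly convex flux and in continuous time. In a smooth wavelet basis with level dependent thresholds, the term selects the entropy solution without any added viscosity. For bounded data the primitive has uniform error $O(h\log(1/h))$, where $h$ is the threshold parameter. For every smooth initial datum, the number of nonzero coefficients, averaged over a fixed time interval, is $O(h^{-3/(r+3)}\log^2(1/h))$, where $r$ is the number of vanishing moments. Large $r$ therefore gives any algebraic order in the number of retained coefficients, through the formation and merging of shocks. In the Fourier basis, thresholding can give a wrong limit. We prove this for a stationary viscous Hamilton–Jacobi equation with the threshold any sufficiently small fixed multiple of the viscosity.

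**Key words.** Soft thresholding, Sparse representation, Conservation laws, Adaptive wavelet methods, Spectral method.

**AMS subject classifications.** 65M15, 65M60, 65T60, 35L65

## 1 Introduction

Solutions of nonlinear conservation laws generate their own fine scales. Smooth data steepen into shocks whose positions are not known in advance. Nevertheless, the solutions remain compressible. For a convex flux in one dimension, DeVore and Lucier [2] proved that smooth data give solutions which can be approximated to any algebraic order in the number of adaptively chosen parameters. One would like a scheme that finds such approximations without locating the shocks.

Several approaches have been developed. Lucier's moving mesh method [3] is second order in the number of nodes. The multiresolution schemes of [4, 5] discard small wavelet coefficients and control the distance to a finite volume scheme on the finest grid. Spectral viscosity [6] and the recent discontinuous Galerkin methods of [7] converge in the presence of shocks and have high order on smooth solutions. Closest to the present work are [8, 9], where wavelet filtering alone stabilizes the inviscid Burgers equation. There, hard thresholding is used with a redundant frame or a safety zone. Dissipation of energy is proved in [9], and convergence is observed numerically. We know of no earlier proof that thresholding alone selects the entropy solution. Nor do we know an a priori bound of arbitrarily high order on the number of coefficients kept by a shock capturing scheme.

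Soft thresholding was proposed as a general way to compress dynamics in [10], with the viscous Burgers equation among the examples. In [1] the method was analyzed for linear problems and its modified equation was identified. Sparsity of the computed solution was observed in experiments, and the use of other bases was suggested. Later complexity guarantees concern linear elliptic equations [11] and low-rank integration of linear evolutions [12].

In this work we analyze the modified equation of [1] for one-dimensional conservation laws with uniformly convex flux. In a wavelet basis we prove convergence with a rate and bound the time average of the number of active coefficients. For smooth data the bound requires no assumption on the number or arrangement of the shocks. We also show why the basis matters. In the Fourier basis, two shocks produce a concentrated force at a third point, and this force can change the limit.

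Several known ideas enter the proofs. That one entropy suffices for a convex flux is due to Panov [13] and to De Lellis, Otto, and Westdickenberg [14]. We make this quantitative with a weight suggested by the Cole–Hopf transformation. Measuring the error through the primitive follows Nessyahu and Tadmor [15]. The sparsity proof uses the relative entropy of Dafermos and DiPerna (see [16]) with a weight vanishing at shocks, in the spirit of Tadmor and Tang [17].

Section 2 recalls the problem and the method of [1]. Section 3 defines the wavelet scheme and Section 4 states the results. These are proved in Sections 5–7, and Section 8 concludes. Three technical lemmas are proved in the Appendix.

### 1.1 Notation

- $\mathbb T=\mathbb R/\mathbb Z$. Functions on $\mathbb T$ are identified with periodic functions on $\mathbb R$.
- $u=U_x$ is the exact solution and $w=W_x$ is the computed one.
- $h$ is the threshold parameter, always small, and $\Lambda=\log(1/h)$.
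- $I=[x_I,x_I+|I|)$ and $Q$ are dyadic intervals.
- $\operatorname{Sign}(\zeta)$ is $\{\zeta/|\zeta|\}$ for $\zeta\ne0$ and the closed unit ball for $\zeta=0$.
- $C,c>0$ may depend on the data, the final time $T$, and the wavelet, but not on $h$ or the viscosity $\nu$.

## 2 Preliminary

We consider
$$U_t+\gamma U+H(U_x)=F(x),\qquad U(0)=U_0\quad\text{on }\mathbb T, \tag{2.1}$$
where $\gamma\ge0$, $F$ is smooth, and $U_0$ is Lipschitz. The flux $H$ is smooth, $H''\ge c_0>0$, and each derivative of order at least two is bounded. A smooth flux with $H''>0$ on the range of the solution can be modified outside that range to have these properties.

If $U$ is the viscosity solution, then $u=U_x$ is the entropy solution of $u_t+\gamma u+H(u)_x=F'$ with datum $u_0=U_0'$. The main case is $\gamma=0$, $F=0$, where a nonzero mean of $u_0$ can be absorbed into $H$. The other terms allow a direct comparison with the Fourier method.

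Let $L$ be the Legendre transform of $H$. We use the following classical facts [16, 18]. On bounded time intervals $U$ is Lipschitz, and $u$ is bounded in $BV$ if $u_0\in BV$. Moreover,
$$e^{\gamma t_1}U(t_1,x)=\min_{\xi(t_1)=x}\Big\{e^{\gamma t_0}U(t_0,\xi(t_0))+\int_{t_0}^{t_1}e^{\gamma t}\big(L(\dot\xi)+F(\xi)\big)dt\Big\}. \tag{2.2}$$

The method of [1, 10] advances the coefficients by one time step and then applies
$$\operatorname{shrink}(\zeta,\mu)=\max(|\zeta|-\mu,0)\,\zeta/|\zeta|$$
to each of them. With $\mu=\delta\,dt$ and $dt\to0$, the equation for a coefficient $\zeta$ gains the term $-\delta\operatorname{Sign}(\zeta)$. This is the modified equation of [1, Section 5].

## 3 Proposed Method

Fix an orthonormal Daubechies wavelet $\psi$ with scaling function $\varphi$ [19]. We assume that both are $C^6$ and supported in $[-R,R]$ with $R\ge1$, and that $\psi$ has $r\ge6$ vanishing moments. Let $\Psi$ be the compactly supported primitive of $\psi$. Set
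$$\psi_I=|I|^{-1/2}\psi\Big(\frac{\cdot-x_I}{|I|}\Big),\qquad f_I=\int_{\mathbb R}f\psi_I,\qquad S_I=[x_I-R|I|,\,x_I+R|I|],$$
and define $\Psi_I$ in the same way as $\psi_I$. A periodic function of mean zero is determined by its coefficients with $I\subset[0,1)$. Its coefficients with $|I|>1$ vanish.

We allow a viscosity $0\le\nu\le h$, the main case being $\nu=0$. Define
$$b_I(w)=\langle H(w)-F-\nu w_x,\psi_I'\rangle-\gamma w_I,\qquad \delta_I=h^2|I|^{-5/2}.$$
The scheme is
$$w_I^{n+1}=\operatorname{shrink}\big(w_I^n+dt\,b_I(w^n),\ \delta_I\,dt\big).$$
We analyze its modified equation
$$\dot w_I=b_I(w)-\delta_Ip_I,\qquad p_I\in\operatorname{Sign}(w_I), \tag{3.1}$$
in the span of the periodized wavelets with $2^{-J}\le|I|\le1$.

This finite system is a locally Lipschitz perturbation of a maximal monotone inclusion. Since $\int_{\mathbb T}H(w)w_x=0$,
$$\|w(t)\|_2\le\|w(0)\|_2+t\|F'\|_2.$$
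There is therefore a unique Lipschitz solution on $[0,T]$ (see [20]).

The same bound gives $|b_I|\le C(|I|^{-3/2}+h|I|^{-2})$. Hence $|b_I|\le\delta_I$ when $|I|\le c_*h^2$, for some $c_*>0$. We fix $J$ by $c_*h^2/2<2^{-J}\le c_*h^2$. Then (3.1) also holds on all finer levels, with $w_I=0$ and $p_I=b_I/\delta_I$. In other words, those levels would stay inactive if they were included.

Let $W$ be the periodic primitive of $w$ whose mean solves $\frac d{dt}\int W+\gamma\int W=\int(F-H(w))$. With $p_I=0$ for $|I|>1$, we have
$$W_t+\gamma W+H(w)=F+\nu w_x-g, \tag{3.2}$$
$$g=h^2\sum_I|I|^{-3/2}p_I\Psi_I,\qquad P:=g_x=\sum_I\delta_Ip_I\psi_I.$$
In particular,
$$|\langle g,f\rangle|\le h^2[f]_2,\qquad\text{where } [f]_\alpha:=\sum_I|I|^{1/2-\alpha}|\langle f,\Psi_I\rangle|. \tag{3.3}$$

By the *standard initial value* we mean that $w(0)$ is the orthogonal projection of $u_0$ and $\int W(0)=\int U_0$. It satisfies $\|W(0)-U_0\|_\infty\le Ch^2$.

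## 4 Theoretical Results

### 4.1 Convergence

**THEOREM 4.1 (Convergence).** *Under the assumptions of Sections 2 and 3, let $0\le\nu\le h$ and let $\|w(0)\|_2$ be bounded independently of $h$. Then*
$$\max_{0\le t\le T}\|W(t)-U(t)\|_\infty\le\|W(0)-U_0\|_\infty+Ch\Lambda. \tag{4.1}$$
*If $u_0\in BV$ and the initial value is standard, then also*
$$\int_0^T\|w-u\|_2^2\,dt\le Ch\Lambda. \tag{4.2}$$

No bound on $\|w\|_\infty$ or on the variation of $w$ is assumed. Up to the logarithm, (4.2) is the error made by spreading a shock over a width $h$.

### 4.2 Sparsity

Let $N(t)$ be the number of $I\subset[0,1)$ with $w_I(t)\ne0$, and let $\bar N=T^{-1}\int_0^TN(t)\,dt$. The next theorem is the main result.

**THEOREM 4.2 (Sparsity).** *Let $\gamma=\nu=0$ and $F=0$, and use the standard initial value.*

*(a) If $u_0\in BV$, then $\bar N\le Ch^{-3/4}\Lambda$.*

*(b) If $u_0\in C^\infty(\mathbb T)$, then $\bar N\le Ch^{-3/(r+3)}\Lambda^2$.*

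Combining the two theorems, every smooth datum satisfies
$$\|w-u\|_{L^2((0,T)\times\mathbb T)}\le C_\alpha\bar N^{-\alpha},\qquad \|W-U\|_\infty\le C_\alpha\bar N^{-2\alpha}\qquad\text{for }0<\alpha<\frac{r+3}{6}.$$
Here $T$ is arbitrary, and $u$ may have infinitely many shocks. For comparison, a uniform grid of $N$ cells approximates a moving jump only to order $N^{-1/2}$ in $L^2$.

### 4.3 The Fourier Basis

Now apply the original method of [1], with one threshold $\delta$ for all Fourier modes, to the viscous form of (2.1) with $\gamma=1$ and $H(p)=p^2/2$. Its steady states solve
$$W+\tfrac12W_x^2=F+\nu W_{xx}-g,\qquad \hat g_k\in\delta\operatorname{Sign}(\hat W_k). \tag{4.3}$$
In the next theorem, $U$ is the viscosity solution of $U+\frac12U_x^2=F$.

**THEOREM 4.3 (Wrong Limit).** *For smooth $F$ and $\delta,\nu>0$, equation (4.3) has a real $H^1$ solution. Let $W^\nu$ be any such solution.*

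*(a) If $\nu\to0$ and $\delta/\nu\to0$, then $W^\nu\to U$ uniformly.*

*(b) There are a smooth $F$ and $\Gamma_0>0$ such that, for each fixed $\Gamma\in(0,\Gamma_0]$ and $\delta=\Gamma\nu$,*
$$\liminf_{\nu\to0}\|W^\nu-U\|_\infty>0.$$

The proof shows that the functions $W^\nu$ in (b) are uniformly bounded and uniformly Lipschitz. A subsequence thus converges to some $W_*\ne U$. The compressed evolution started from $W^\nu$ is stationary, while the solution of (2.1) started from $W_*$ tends to $U$. So the analogue of Theorem 4.1 fails for this method.

## 5 The Modified Equation Perspective

Thresholding dissipates the total energy. The following lemma says that in a wavelet basis it also dissipates a weighted energy, even when the weight varies rapidly. Its proof is in the Appendix. In this section integrals are over $\mathbb R$ unless indicated otherwise.

**LEMMA 5.1.** *Let $Y$ be the sum of a periodic $C^7$ function and a smooth uniformly convex function whose derivatives of order at least two are bounded. Put*
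$$y=Y',\qquad G=e^{-Y},\qquad M=\int G,\qquad \mathcal A=\int Gy^4.$$
*There are numbers $0\le G_I\le C|I|^{-1}\int_IG$ such that $\mathcal D=\sum_IG_I|I|^{-5/2}|y_I|$ is finite and*
$$\sum_I|I|^{-5/2}|(Gy)_I-G_Iy_I|+[Gy^2]_2\le\tfrac14\mathcal D+C\mathcal A,\qquad [G]_2\le C\sqrt{M(\mathcal A+\mathcal D)}.$$
*The constants depend only on the wavelet.*

*Proof of Theorem 4.1.*

**Upper bound.** Fix $(t_1,x_0)$ and let $\xi$ be a minimizer in (2.2) with $t_0=0$. Let $m(t,\cdot)$ be the Gaussian density with mean $\xi(t)$ and variance
$$\ell^2=h\big(h^3+\min(t,t_1-t)\big).$$
By (3.2) and integration by parts,
$$\Big(\frac d{dt}+\gamma\Big)\int Wm=\int m\big(bw-H(w)+F-g\big),\qquad b=\dot\xi+\Big(\frac{\dot\ell}\ell+\frac\nu{\ell^2}\Big)(x-\xi).$$
We have $bw-H(w)\le L(b)$, $L''\le1/c_0$, and $|\dot\ell|=h/(2\ell)$. Each level contributes at most $C|I|^{-2}\min(1,(|I|/\ell)^4)$ to $[m]_2$, so $[m]_2\le C\ell^{-2}$. The right side is therefore at most
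$$L(\dot\xi)+F(\xi)+C(h^2\ell^{-2}+\ell^2).$$
The last term has time integral $O(h\Lambda)$. At both endpoints $\ell=h^2$, so there $|\int Wm-W(\xi)|\le C\ell^{1/2}\|w\|_{L^2(\mathbb T)}\le Ch$. This proves the upper bound on $W-U$ in (4.1).

**A comparison solution.** Fix $x_0$ and $t_0<t_1\le T$ with $t_1+h-t_0\le T_0$, where $T_0$ is a small constant. Put $s=t_1+h-t$. Solve
$$\dot\xi=H'(p),\qquad \dot p=F'(\xi)-\gamma p,\qquad \dot V+\gamma V=L(\dot\xi)+F(\xi)$$
backward from $(\xi,p,V)=(x_0,q,U(t_1+h,x_0))$ at time $t_1+h$, for all $q\in\mathbb R$.

The variational equations give $\partial_qp=1+O(s)$ and $-Cs\le\partial_q\xi\le-cs$. They also give $\partial_q^kp=O(1)$ and $\partial_q^k\xi=O(s)$ for $k\ge1$. Thus $q\mapsto\xi$ is a diffeomorphism of $\mathbb R$. The method of characteristics yields a smooth solution $V(t,x)$ of the equation in (2.1), and $v=V_x$ satisfies
$$-C/s\le v_x\le-c/s,\qquad |\partial_x^kv|\le C_ks^{-k}\quad(k\ge1). \tag{5.1}$$
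The curve with $q=0$ stays within $Cs$ of $x_0$. Hence $|v(t,x_0)|\le C$ and $|V-U|(t,x_0)\le Cs$. By (2.2), $V\le U$ everywhere.

**The weighted energy.** For $t_0\le t\le t_1$ let
$$\epsilon=C_0he^{\gamma(t_1-t)},\qquad Y=(W-V)/\epsilon,$$
where $C_0\ge1$ is chosen below. Use the notation of Lemma 5.1 and put $E=\int Gy^2$. Then
$$Y_t=-\mathcal H(x,y)+\nu\Big(y_x+\frac{v_x}\epsilon\Big)-\frac g\epsilon,\qquad \mathcal H(x,y)=\frac{H(v+\epsilon y)-H(v)}\epsilon,$$
and
$$\dot M=-\int GY_t,\qquad \dot E=\int G(2yY_{tx}-y^2Y_t)=\int G(y^2-2y_x)Y_t.$$
We estimate the contributions of the three terms in $Y_t$.

*Flux.* Since $\int GH'(v)y=\int GH''(v)v_x\le0$, the contribution to $\dot M$ is at most $C\epsilon E$. Let $\mathcal K(x,y)=\int_0^y\mathcal H(x,y')\,dy'$. Integrating by parts, the contribution to $\dot E$ is
$$\int G\big[y(2\mathcal K-y\mathcal H)-2\mathcal K_x\big]\le-\frac{c_0\epsilon}6\mathcal A+\frac CsE.$$
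Here $\mathcal K_x$ is taken at fixed $y$ and is $O(y^2/s)$. The first term is estimated by the error formula for the trapezoidal rule, using $\mathcal H(x,0)=0$ and $\mathcal H_{yy}\ge c_0\epsilon$.

*Viscosity.* The contribution to $\dot M$ is $-\nu E-\nu\epsilon^{-1}\int Gv_x\le CM/s$. By Young's inequality, the contribution to $\dot E$ is at most
$$\frac\nu4\mathcal A+\frac CsE+\frac{CM}{hs^2}.$$

*Thresholding.* The contribution to $\dot M$ is at most $h[G]_2$. Since $p_Iw_I=|w_I|$, we have $p_Iy_I\ge|y_I|-2|v_I|/\epsilon$. By (5.1), $|v_I|\le C|I|^{1/2}(|I|/s)^k$ for $k=2$ and $k=4$. Therefore
$$\sum_IG_I|I|^{-5/2}|v_I|\le CMs^{-3}.$$
Lemma 5.1 now bounds the contribution to $\dot E$:
$$\frac1\epsilon\big(\langle g,Gy^2\rangle-2\langle P,Gy\rangle\big)\le\frac{h^2}\epsilon\Big(-\mathcal D+C\mathcal A+\frac{CM}{\epsilon s^3}\Big).$$

Choose $C_0$ so large that the positive multiples of $\mathcal A$ sum to at most $c_0\epsilon\mathcal A/12$. Put $\mathcal B=\mathcal A+\mathcal D$. Since $s\ge h$ and $E\le\sqrt{M\mathcal B}$,
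$$\dot M\le\frac{CM}s+Ch\sqrt{M\mathcal B},\qquad \dot E\le-ch\mathcal B+\frac{CE}s+\frac{CM}{hs^2}.$$
Let $\tau=h+\min(t-t_0,t_1-t)\le s$ and $\mathcal L=M+h\tau E$. Then
$$\dot{\mathcal L}\le\frac{CM}\tau+Ch\sqrt{M\mathcal B}-ch^2\tau\mathcal B\le\frac{C\mathcal L}\tau,$$
and so $\mathcal L(t_1)\le h^{-C}\mathcal L(t_0)$.

**Lower bound.** Let $e(t)=\max_x(U-W)_+(t,x)$. At time $t_0$ we have
$$U-V\ge\max(0,\,c|x-x_0|^2-C),\qquad |y|\le Ch^{-2}(|w|+1+|x-x_0|).$$
The $L^2$ bound on $w$ gives $\mathcal L(t_0)\le h^{-C}\exp(e(t_0)/\epsilon(t_0))$. At time $t_1$,
$$G(x_0)\le\int G|y|\le\sqrt{ME}\le\mathcal L/h.$$
Take logarithms and use $\epsilon(t_1)\le\epsilon(t_0)$ and $|V-U|(t_1,x_0)\le Ch$. Since $x_0$ is arbitrary, $e(t_1)\le e(t_0)+Ch\Lambda$. A bounded number of such steps covers $[0,T]$, which proves (4.1).

**The $L^2$ error.** By convexity, (2.1), and (3.2),
$$\frac{c_0}2\|w-u\|_2^2\le-\Big(\frac d{dt}+\gamma\Big)\int_{\mathbb T}(W-U)-\int_{\mathbb T}H'(u)(w-u).$$
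The last integral is bounded in modulus by $\|W-U\|_\infty$ times the variation of $H'(u)$. Integrating in time gives (4.2). ∎

## 6 Counting the Coefficients

In this section $\gamma=\nu=0$, $F=0$, the initial value is standard, and $z=w-u$. Sums run over $I\subset[0,1)$ and spatial integrals are over $\mathbb T$.

### 6.1 The Active Time of a Coefficient

An active coefficient loses magnitude at the fixed rate $\delta_I$, so it can stay active only if the flux supplies it. Put
$$A_I=|\langle H(u),\psi_I'\rangle|+|u_I|/|I|,\qquad e_I=\int_{S_I}z^2.$$

**LEMMA 6.1.** *If $\chi_I:[0,T]\to[0,1]$ is Lipschitz with $|\dot\chi_I|\le C/|I|$, then*
$$\int_{\{w_I\ne0\}}\chi_I^2\,dt\le C\chi_I(0)\frac{A_I(0)}{\delta_I}+C\int_{\{\chi_I>0\}}\Big[\frac{A_I}{\delta_I}+\Big(\frac{|I|^3}{h^4}+\frac{|I|}{h^2}\Big)e_I\Big]dt.$$

*Proof.* We have $|H(w)-H(u)|\le C(|z|+z^2)$. By (3.1), for almost every $t$,
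$$\frac d{dt}\big(\chi_I^2|w_I|\big)+\delta_I\chi_I^2\mathbf 1_{w_I\ne0}\le C\chi_I\mathbf 1_{w_I\ne0}\big(A_I+|I|^{-1}e_I^{1/2}+|I|^{-3/2}e_I\big).$$
Apply Young's inequality to the middle term on the right, absorbing half of the second term on the left. Then integrate, use $|w_I(0)|\le A_I(0)$, and divide by $\delta_I$. ∎

*Proof of Theorem 4.2(a).* There are $O(h^{-3/4})$ intervals with $|I|>h^{3/4}$. For the others take $\chi_I=1$. On each level, the $BV$ bound gives $\sum A_I\le C|I|^{-1/2}$, and (4.2) gives $\sum\int_0^Te_I\le Ch\Lambda$. The level therefore contributes at most
$$C\big(|I|^2h^{-2}+|I|^3h^{-3}\Lambda+|I|h^{-1}\Lambda\big).$$
The sum over the levels with $|I|\le h^{3/4}$ is $O(h^{-3/4}\Lambda)$. ∎

### 6.2 The Error Away from the Shocks

For part (b) we show that the error is concentrated near the singularities of $u$. The next lemma supplies two substitutes for the distance to the singular set. Both are built from the remaining lifetime of a characteristic. Write $D=\partial_t+H'(u)\partial_x$.

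**LEMMA 6.2.** *Let $u_0$ be smooth. Then $u$ is smooth on a relatively open set $\Omega\subset[0,T]\times\mathbb T$ of full measure. There are Lipschitz functions $\rho,\sigma\ge0$, positive exactly on $\Omega$, such that on $\Omega$*
$$\sigma\le C\rho,\qquad |\partial_x^k\rho|\le C_k\rho^{1-k},\qquad |\partial_x^ku|\le C_k\rho^{-k}, \tag{6.1}$$
$$D(\rho^4)-\rho^4H'(u)_x\le C\rho^4-c\rho^2\sigma. \tag{6.2}$$
*Moreover, for every $\beta>0$,*
$$\int_0^T\!\!\int\frac{dx\,dt}{\sigma+\beta}\le C\log(2+1/\beta). \tag{6.3}$$

We also need a version of Lemma 5.1 for the weight $\omega=\rho^4$.

**LEMMA 6.3.** *At each time there are numbers $\omega_I\ge0$ such that $\mathcal D=\sum\omega_I|I|^{-5/2}|z_I|$ is finite and, for $0<\beta<1$,*
$$\sum|I|^{-5/2}|(\omega z)_I-\omega_Iz_I|\le\tfrac14\mathcal D+C\int\rho|z|, \tag{6.4}$$
$$\int\rho^3|z|^3\le C\|W-U\|_\infty^2\Big(\beta\mathcal D+\beta^{-2}\int\rho|z|\Big). \tag{6.5}$$
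*If $\omega_I\ne0$, then $\rho$ is comparable on $S_I$ to a number $\rho_I\ge|I|$, and $\omega_I\le C\rho_I^4$.*

Both lemmas are proved in the Appendix. Set $n=h^{-3/(r+3)}$. We claim that
$$\int_0^T\!\!\int\sigma^3z^2\le Ch^4n^4\Lambda. \tag{6.6}$$

On $\Omega$ we have $z_t+(H(u+z)-H(u))_x=-P$. Multiply by $\omega z$ and integrate by parts. There are no boundary terms, because $\omega$ times any smooth function of $(u,w)$ is Lipschitz. Expanding $H$ and using $|\omega_x|+\omega|u_x|\le C\rho^3$, we obtain
$$\frac12\frac d{dt}\int\omega z^2\le\frac12\int\big(D\omega-\omega H'(u)_x\big)z^2+C\int\rho^3|z|^3-\langle P,\omega z\rangle. \tag{6.7}$$

By (4.1) and (6.5) with $\beta=c\Lambda^{-2}$, the cubic term is at most $\frac14h^2\mathcal D+Ch^2\Lambda^6\int\rho|z|$.

For the last term, use (6.4) and the inequality
$$p_Iz_I\ge|z_I|-2\min(|u_I|,|z_I|).$$
Let $\ell=n^{-2/3}$. Bound the minimum by $|z_I|$ if $|I|>\ell\rho_I$. Otherwise use $|u_I|\le C|I|^{1/2}(|I|/\rho_I)^r$, which follows from (6.1). This gives
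$$\sum\omega_I|I|^{-5/2}\min(|u_I|,|z_I|)\le C\ell^{-3}\int\rho|z|+C\ell^{r-3}=Cn^2\int\rho|z|+Ch^2n^4.$$
The terms containing $\mathcal D$ have a nonpositive sum. Since $\Lambda^6\le Cn^2$, (6.2) and (6.7) imply
$$\frac d{dt}\int\omega z^2+c\int\rho^2\sigma z^2\le C\int\omega z^2+Ch^2n^2\int\rho|z|+Ch^4n^4.$$
By Young's inequality,
$$Ch^2n^2\rho|z|\le\frac c2\rho^2(\sigma+h^4)z^2+\frac{C'h^4n^4}{\sigma+h^4}.$$
Also $\|z\|_2\le C$ and $\|z(0)\|_2\le Ch^2$. Gronwall's inequality, (6.3), and $\sigma\le C\rho$ now give (6.6).

*Proof of Theorem 4.2(b).* Apply Lemma 6.1 with
$$\chi_I(t)=\min\Big\{1,\Big(\frac{\sigma(t,x_I)}{n|I|}-1\Big)_+\Big\}.$$

If $\chi_I<1$, then $\sigma\le Cn|I|$ on $I$. By (6.3), the time integral of the number of such intervals on one level is at most $Cn\Lambda$. There are $O(\Lambda)$ levels, so these intervals contribute at most $Cn\Lambda^2$.

If $\chi_I>0$, then $\sigma\ge n|I|/2$ on $S_I$ for small $h$. Hence $|I|\le C/n$, and $A_I\le C|I|^{-1/2}n^{-r}$ by (6.1). At every time,
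$$\sum_{\chi_I>0}\frac{A_I}{\delta_I}\le Ch^{-2}n^{-r-1}\le Cn.$$
The remaining terms of Lemma 6.1 sum to at most
$$\frac C{h^4n^3}\iint\sigma^3z^2+\frac C{h^2n}\iint\sigma z^2.$$
The first is $O(n\Lambda)$ by (6.6). Hölder's inequality, (4.2), and (6.6) give $\iint\sigma z^2\le Ch^2n^{4/3}\Lambda$, so the second is $O(n^{1/3}\Lambda)$. Altogether, $\bar N\le Cn\Lambda^2$. ∎

## 7 Spurious Forces in the Fourier Basis

Suppose that $W_x$ has shocks at $X_1$ and $X_2$. The function $\operatorname{Sign}$ mixes their phases, and $g$ then has peaks at the points $X_1+l(X_2-X_1)$, $l\in\mathbb Z$. We place a positive peak where the characteristic speed vanishes, so that its effect accumulates. A related resonance occurs for Galerkin truncation [21], where the cause is the frequency cutoff.

*Proof of Theorem 4.3.* Write $w=W_x$, $B=F-w^2/2$, $\Gamma=\delta/\nu$, and $\mathrm e(x)=e^{2\pi ix}$. Constants in this proof are independent of $\Gamma$ and $\nu$.

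**Existence and bounds.** Equation (4.3) is equivalent to
$$\hat W_k=\frac{\operatorname{shrink}(\hat B_k,\delta)}{1+4\pi^2\nu k^2}.$$
The right side defines a continuous compact map of $H^1$. Its values are trigonometric polynomials, since $\hat B_k\to0$. Testing (4.3) with $-w_x$ gives
$$\|w\|_2^2+\nu\|w_x\|_2^2\le\|F'\|_2^2.$$
The same bound holds when the map is multiplied by a number in $[0,1]$, and it controls the mean of $W$. Schaefer's theorem gives a solution.

Let $\Gamma,\nu\le1$ and $m=1+\|w\|_\infty$. We have $|\hat g_k|=\min(\delta,|\hat B_k|)$ and $\|B_x\|_2\le Cm\nu^{-1/2}$. Splitting the Fourier series at $|k|=\Gamma^{-2/3}/\nu$ gives
$$\|g\|_\infty\le Cm\Gamma^{1/3},\qquad \|g\|_2^2\le Cm^2\nu\Gamma^{4/3}. \tag{7.1}$$
The maximum principle gives $\|W\|_\infty\le\|F\|_\infty+\|g\|_\infty$. At an extremum of $w$ we have $w^2/2=F-W-g\le Cm$. Hence $m\le C$.

By comparison, $W$ is within $C\Gamma^{1/3}$ of the viscous solution without thresholding. That solution converges to $U$, which proves (a).

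**The example.** Let $x_1=0$, let $x_2$ be irrational, and put $x_*=3x_1-2x_2$. Let $a_1=1$ and $0<a_2\le1/2$. In the absolutely convergent expansion
$$\frac{1+a_2\mathrm e(-x)}{|1+a_2\mathrm e(-x)|}=\frac{(1+a_2\mathrm e(-x))^{1/2}}{(1+a_2\mathrm e(x))^{1/2}}=\sum_lc_l\,\mathrm e(-lx), \tag{7.2}$$
the binomial series gives $c_{-2}=\frac38a_2^2+O(a_2^4)$. Fix $a_2$ so that $c_{-2}>0$.

Choose a periodic function $U$ equal to $-\frac12(|x-x_i|+a_i)^2$ near each $x_i$, smooth elsewhere, and constant near $x_*$. Then $F=U+\frac12U_x^2$ vanishes near the $x_i$ and is smooth. The corners are concave, so $U$ is the viscosity solution. Note that $F(x_*)=U(x_*)$.

Fix a small $\Gamma$, and suppose that $W\to U$ uniformly along a sequence $\nu\to0$. Below, $o(1)$ refers to this sequence. Since $g$ and $\nu w_x$ tend to zero in $L^2$, we have $w^2\to u^2$ in $L^2$. Together with weak convergence, this gives $w\to u$ in $L^2$.

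**The layers.** There are local maxima $X_i\to x_i$ of $W$. Put $y=(x-X_i)/\nu$ and $M=\Gamma^{-1/4}$. For $|y|\le M$,
$$w_y=\tfrac12(w^2-a_i^2)+g+o(1),\qquad w|_{y=0}=0,\qquad \|g\|_{L^2(dy)}\le C\Gamma^{2/3}.$$
Let $S=-a_i\tanh(a_iy/2)$. The difference $d=w-S$ solves $d_y=(S+d/2)d+g+o(1)$ with $d(0)=0$. As long as $|d|\le a_i/2$, the integrating factor decays exponentially away from $y=0$. The Cauchy–Schwarz inequality and continuation give $|d|\le C\Gamma^{2/3}+o(1)$. For small $\nu$, therefore,
$$w(X_i\pm M\nu)=\mp a_i+O(\Gamma^{2/3}). \tag{7.3}$$

Let $\mathcal O$ be the complement of the two layers $|x-X_i|\le M\nu$. Multiplying (4.3) by $w_x$ gives
$$\int_{\mathcal O}(\nu w_x^2-gw_x)=\Big[\frac{w^3}6+(W-F)w\Big]_{\partial\mathcal O}-\int_{\mathcal O}(w-F')w.$$
The corresponding right side for $U$ on $\mathbb T\setminus\{x_1,x_2\}$ is zero. At the endpoints of $\mathcal O$ we have $W-F=-a_i^2/2+o(1)$, and $\pm a_i$ are critical points of $p^3/6-a_i^2p/2$. By (7.3), the right side is thus $O(\Gamma^{4/3})+o(1)$. With (7.1), this gives
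$$\nu\int_{\mathcal O}w_x^2\le C\Gamma^{4/3}\quad\text{for small }\nu. \tag{7.4}$$

**The phases.** Let $n=\lfloor\beta\Gamma/\nu\rfloor$ with $\beta=c_{-2}/(16\pi^2)$. In each layer $\int|w_x|\le C\sqrt M$. So for $|k|<n$,
$$4\pi^2k^2\hat W_k=\alpha_k+\zeta_k+O(\Gamma^{2/3}+\Gamma M^{3/2}),\qquad \alpha_k=2\mathrm e(-kX_1)+2a_2\mathrm e(-kX_2).$$
Here $\zeta_k$ is the contribution of $\mathcal O$, and $\sum|\zeta_k|^2\le C\Gamma^{4/3}/\nu$ by (7.4).

We have $|\alpha_k|\ge1$. Every $p\in\operatorname{Sign}(\alpha+\zeta)$ with $\alpha\neq0$ satisfies $|p-\alpha/|\alpha||\le2|\zeta|/|\alpha|$. By Cauchy–Schwarz,
$$\frac1n\sum_{|k|<n}\Big|\frac{\hat g_k}\delta-\frac{\alpha_k}{|\alpha_k|}\Big|\le C\Gamma^{1/6}+o(1). \tag{7.5}$$

**The contradiction.** Let $D_n(x)=\sum_{0\le k<n}\mathrm e(kx)$ and let $K_n=|D_n|^2/n$ be the Fejér kernel. Put $K(x)=K_n(x-3X_1+2X_2)$. By (7.2) and (7.5),
$$\int Kg\ge\delta\sum_lc_lK_n\big((l+2)(X_2-X_1)\big)-\delta n\big(C\Gamma^{1/6}+o(1)\big).$$
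The kernel in the sum equals $n$ for $l=-2$. For every other $l$ it is $o(n)$, since $x_2$ is irrational. By dominated convergence,
$$\liminf\int Kg\ge\beta\Gamma^2(c_{-2}-C\Gamma^{1/6}).$$
On the other hand, integration by parts and $|K_n'|\le2|D_n||D_n'|/n$ give
$$\int K\big(\tfrac12w^2-\nu w_x\big)\ge-\frac{2\nu^2}n\int|D_n'|^2\ge-8\pi^2\beta^2\Gamma^2.$$
Test (4.3) with $K$ and let $\nu\to0$. We obtain
$$0=F(x_*)-U(x_*)\ge\beta\Gamma^2\big(\tfrac12c_{-2}-C\Gamma^{1/6}\big).$$
This is false for small $\Gamma$, which proves (b). ∎

## 8 Conclusion

For one-dimensional conservation laws with uniformly convex flux, the $\ell^1$ term of [1] in a wavelet basis acts both as a shock capturing mechanism and as a rule for adaptivity. For every smooth datum, it reaches any algebraic order in the average number of coefficients if the wavelet has enough vanishing moments. In the Fourier basis the same kind of term couples distant points and can change the limit.

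The results concern the continuous time scheme and count coefficients, not arithmetic operations. We do not claim that the exponents in Theorem 4.2 are sharp. Theorem 4.3 does not cover large values of $\delta/\nu$ or the case $\nu=0$. Time stepping, systems, and higher dimensions are not treated here.

## Appendix

**Local estimates.** Write $B^\alpha=B^\alpha_{1,1}(\mathbb R)$. We use the standard coefficient bound [22]
$$\sum_{|I|\le1}|I|^{1/2-\alpha}\big(|f_I|+|\langle f,\Psi_I\rangle|\big)\le C\|f\|_{B^\alpha},\qquad\alpha=2,3,4, \tag{A.1}$$
and the product estimate
$$\|f_1f_2\|_{B^4}+\|f_1'f_2'\|_{B^2}\le C\big(\|f_1\|_\infty\|f_2\|_{B^4}+\|f_2\|_\infty\|f_1\|_{B^4}\big). \tag{A.2}$$
The latter follows from the paraproduct decomposition [23]. Group the products of Littlewood–Paley blocks by the higher frequency, and bound the lower frequency factor in $L^\infty$ by Bernstein's inequality.

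Let $I^*$ and $I^{**}$ be the concentric dilates of $I$ by $20R$ and $200R$. Suppose that a family of dyadic intervals of bounded length, called *fine*, has this property: if $I$ is fine and $(I')^{**}\subset I^{**}$, then $I'$ is fine. The other intervals are called *coarse*, and $Q$ denotes a maximal fine interval.

If $I$ meets the fourfold dilate of $Q^*$ and $|I|\le|Q|/2$, then $I^{**}\subset Q^{**}$, so $I$ is fine. Applied to parents, this shows that two maximal intervals whose starred dilates meet differ in length by at most a factor two. Hence the $Q^*$ have bounded overlap. It also gives
$$\sum_{I\text{ coarse},\ x\in S_I}|I|^{-\alpha}\le C|Q|^{-\alpha}\qquad(x\in Q,\ \alpha\ge1). \tag{A.3}$$

For estimates on one $Q$, rescale so that $Q=[0,1)$. Fix a smooth cutoff $\chi$ equal to $1$ on $[-2R,2R]$ and supported in $[-3R,3R]$. Then $\chi=1$ on $S_I$ for all $I\subset Q$. For $Y\in C^6(Q^*)$ and $f=\chi\,(Y-Y(0))$,
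$$\|f\|_{B^4}\le C\big(\operatorname{osc}_{Q^*}Y+d_Q\big),\qquad d_Q=\sum_{I\text{ fine},\ I\subset Q^*}|I|^{-5/2}|(Y')_I|. \tag{A.4}$$
To see this, expand $Y'$ on the support of $\chi$ in the translates of $\varphi$ and the $\psi_I$ with $|I|\le1$. The finitely many coefficients at unit scale are bounded by $C\operatorname{osc}_{Q^*}Y$, after an integration by parts. All other intervals that occur are fine and lie in $Q^*$. Finally, $\chi\int_0^x\psi_I$ has $B^4$ norm at most $C|I|^{-5/2}$.

*Proof of Lemma 5.1.* Call $I$ fine if $\operatorname{osc}_{I^{**}}Y\le\eta$, where $\eta$ is a small constant. The maximal fine intervals partition $\mathbb R$. Put $G_I=G_Q=G(x_Q)$ for $I\subset Q$, and $G_I=0$ for coarse $I$. Bounded overlap gives $\sum_QG_Qd_Q\le C\mathcal D$, with $C$ independent of $\eta$. The sum $\mathcal D$ is finite because $y''''$ is bounded and $G$ is integrable.

We first show that
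$$\mathcal E:=\sum_QG_Q|Q|^{-3}\le C\eta^{-4}\mathcal A. \tag{A.5}$$
Let $x\in Q$. The parent of $Q$ is coarse. So there is an interval of length at most $C|Q|$, with endpoint $x$, on which $|Y-Y(x)|\le\eta/2$, with equality at the other end. Integrating $|y|$ over it gives
$$\eta\,G_Q^{1/4}|Q|^{-1}\le C\mathcal M(G^{1/4}y)(x),$$
where $\mathcal M$ is the Hardy–Littlewood maximal operator. Its boundedness on $L^4$ proves (A.5).

Next consider the fine intervals in $Q=[0,1)$. With $f$ as in (A.4), we have $\|f\|_\infty\le\eta$. On each $S_I$ with $I\subset Q$,
$$G=G_Qe^{-f},\qquad Gy-G_Qy=G_Q(1-f-e^{-f})',\qquad Gy^2=4G_Q\big((e^{-f/2}-1)'\big)^2.$$
By (A.2) and the exponential series,
$$\|1-f-e^{-f}\|_{B^4}+\big\|\big((e^{-f/2}-1)'\big)^2\big\|_{B^2}\le C\eta\|f\|_{B^4},\qquad \|e^{-f}-1\|_{B^4}\le C\|f\|_{B^4}.$$
Apply (A.1) and (A.4), and undo the scaling, under which each sum scales like $|Q|^{-3}$. The fine intervals contribute at most $C\eta(\mathcal D+\mathcal E)$ to the first estimate of the lemma. They contribute at most $C(\mathcal D+\mathcal E)$ to $[G]_4$.

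For the coarse intervals use $(Gy)_I=\langle G,\psi_I'\rangle$ and (A.3). Their contributions to the same sums are at most
$$C\mathcal E+C\sum_Q|Q|^{-2}\int_QGy^2\le C(\mathcal E+\mathcal A).$$
Fixing $\eta$ small proves the first estimate, and also $[G]_4\le C(\mathcal A+\mathcal D)$. Splitting the levels at $|I|=\ell$ gives $[G]_2\le CM\ell^{-2}+\ell^2[G]_4$. Optimizing in $\ell$ proves the second estimate. ∎

*Proof of Lemma 6.2.* Put
$$\lambda(a)=H'(u_0(a)),\qquad \xi(t,a)=a+t\lambda(a),\qquad j=\xi_a=1+t\lambda'(a).$$
For $t>0$ and $e=b-a$, the excess of the Hopf–Lax functional at $b$ over its value at $a$ is
$$\Phi=U_0(b)+tL\Big(\frac{\xi(t,a)-b}t\Big)-U_0(a)-tL(\lambda(a))=e^2q(t,a,e),$$
$$q=\int_0^1(1-s)\big[u_0'(a+se)+t^{-1}L''(\lambda(a)-se/t)\big]ds.$$
There is $t_0>0$ such that $q>0$ and $j\ge1/2$ for $t\le t_0$. For $t_0\le t\le T+1$, the derivatives of $q$ in $(a,e)$ are bounded, $q\ge c$ for large $|e|$, and
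$$q_t=-t^{-2}\int_0^1sL''(\lambda-se/t)\,ds\le-c.$$

Let $t_*(a)$ be the largest $t\le T+1$ with $q(t,a,\cdot)\ge0$. This function is periodic and Lipschitz. Put $\theta=t_*(a)-t$. At $e=0$, direct calculation gives
$$q=\frac{L''(\lambda)}{2t}\,j,\qquad q_a-3q_e=\frac{L'''(\lambda)}{2t^2}\,j. \tag{A.6}$$
Thus $j\ge0$ at $t=t_*$. Since $j$ is affine in $t$ and equals $1$ at $t=0$, for $t<t_*$ we have
$$\theta\le Cj,\qquad j(t_*,a)\le Cj(t,a),\qquad -1/\theta\le j_t/j\le C. \tag{A.7}$$

We claim that for $t\le t_*(a)$, at every point of differentiability of $t_*$,
$$|j_a|+|t_*'(a)|\le C\sqrt j. \tag{A.8}$$
The bound on $j_a$ is trivial for $t\le t_0$. For later times, $q(t,a,\cdot)$ is nonnegative with bounded second derivative, so $|q_e|\le C\sqrt q$. Then (A.6) gives the bound on $j_a$, for every $a$.

If $t_*(a)=T+1$, then $t_*'(a)=0$. Otherwise $q=q_e=0$ at time $t_*(a)$ for some $e$. The function $a'\mapsto q(t_*(a'),a',e)$ has a minimum at $a$, so $|t_*'|\le C|q_a|$. If $e=0$, then $q_a=0$ by (A.6). If $e\ne0$, differentiating $\Phi$ at fixed $b$ gives
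$$e^2q_a=j\,\big[L'(\lambda-e/t)-L'(\lambda)\big],$$
so $|q_a|\le Cj/|e|$. Taylor's formula at $e$ gives $j\le Cq(t_*,a,0)\le Ce^2$. Hence $|q_a|\le C\sqrt{j(t_*,a)}$, and (A.7) completes the proof of (A.8).

For $0<t<t_*(a)$, the point $a$ is the unique minimizer for $x=\xi(t,a)$. Therefore $(t,a)\mapsto(t,\xi)$ maps $\{t<t_*(a),\ 0\le t\le T\}$ diffeomorphically onto a relatively open set $\Omega$, where $u=u_0(a)$. Every point has a minimizer, so the complement of $\Omega$ lies in the image of the graph of $t_*$. It is thus a null set. By compactness, $\theta\to0$ as one approaches this complement.

Define
$$\rho_0=\theta\sqrt j,\qquad \sigma=\theta j$$
on $\Omega$, and set both equal to zero elsewhere. We have $\partial_x=j^{-1}\partial_a$, $D\theta=-1$, and $H'(u)_x=j_t/j$. By (A.7) and (A.8), $\rho_0$ and $\sigma$ are Lipschitz, and
$$|\partial_x\log\theta|+|\partial_x\log j|\le C/\rho_0,\qquad D\log\rho_0\le C-1/\theta.$$
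Since $|\partial_a^kj|\le C_kj^{1-k/2}$, induction gives $|\partial_x^ku|\le C_kj^{-3k/2}\le C_k\rho_0^{-k}$. Changing variables,
$$\iint\frac{dx\,dt}{\sigma+\beta}=\iint\frac{j\,da\,dt}{\theta j+\beta}\le\iint\frac{da\,dt}{\theta+c\beta},$$
which proves (6.3).

It remains to smooth $\rho_0$. Following Lieberman [24], define $\rho$ implicitly by
$$\rho(t,x)=\int\rho_0\big(t,x-\eta\rho(t,x)s\big)\phi(s)\,ds,$$
where $\phi$ is a standard mollifier and $\eta$ is a small constant. The contraction principle gives a Lipschitz solution $\rho=(1+O(\eta))\rho_0$. Implicit differentiation gives $|\partial_x^k\rho|\le C_k\rho^{1-k}$, so (6.1) holds.

On the range of integration, $\theta$ and $\rho_0$ change by factors $1+O(\eta)$, and $H'(u)$ changes by $O(\eta\rho/\theta)$. Applying $D$ to the defining equation therefore gives $D\log\rho\le C-3/(4\theta)$ for small $\eta$. By (A.7),
$$4D\log\rho-H'(u)_x\le C-2/\theta.$$
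Since $\rho^2/\theta$ is comparable to $\sigma$, this is (6.2). ∎

*Proof of Lemma 6.3.* Call $I$ fine if $|I|\le\eta\inf_{I^{**}}\rho$, with a new small constant $\eta$. The maximal fine intervals partition $\{\rho>0\}$, and $|Q|$ is comparable to $\eta\rho$ on $Q^*$. Put $\omega_I=\omega_Q=\omega(x_Q)$ and $\rho_I=\rho(x_Q)$ for $I\subset Q$. Put $\omega_I=0$ for coarse $I$. The sum $\mathcal D$ is finite because $\rho^4z''''$ is bounded for fixed $h$.

Use (A.4) with $Y=W-U$. As before, $\sum\omega_Qd_Q\le C\mathcal D$ with $C$ independent of $\eta$. At unit scale, $\operatorname{osc}_{Q^*}Y\le\|z\|_{L^1(Q^*)}$, and $\omega/\omega_Q-1$ has $C^4(Q^*)$ norm at most $C\eta$. Therefore
$$\|(\omega-\omega_Q)f'\|_{B^3}\le C\eta\,\omega_Q\big(\|z\|_{L^1(Q^*)}+d_Q\big).$$
By (A.1) and rescaling, the fine intervals contribute at most $C\eta\mathcal D+C_\eta\int\rho|z|$ to (6.4). By (A.3), the coarse ones contribute at most $C_\eta\int\rho|z|$. Fixing $\eta$ small proves (6.4).

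For (6.5), use the Gagliardo–Nirenberg inequality $\|f'\|_3^3\le C\|f\|_\infty^2\|f'''\|_1$ from [25]. Splitting the frequencies at $1/\beta$ gives
$$\|f'''\|_1\le C\beta\|f\|_{B^4}+C\beta^{-2}\|f\|_{W^{1,1}}.$$
With (A.4) and rescaling, these imply
$$\int_Q|z|^3\le C\|W-U\|_\infty^2\Big(\beta|Q|d_Q+\beta^{-2}|Q|^{-2}\int_{Q^*}|z|\Big).$$
Multiply by $\rho(x_Q)^3$ and sum over $Q$. ∎
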